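\documentclass[12pt,reqno]{amsart}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathsf E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}
\title[Continuity and smoothness in finite fuel problems]{Continuity and smoothness of the value function in regular finite fuel problems with exit time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the discounted exit time control of a diffusion with a finite stock of fuel, consumed at a bounded rate. The dynamics is Lipschitz and may degenerate, the reward is bounded and continuous, and the domain is any open set. We prove that the value function is the unique bounded continuous viscosity solution of the Dirichlet problem for the Hamilton-Jacobi-Bellman (HJB) equation if and only if the values of the problems without fuel and with infinite fuel tend to zero at the boundary. This condition replaces the three assumptions of a theorem of Rokhlin and Mironenko. Suppose, in addition, that the diffusion is nondegenerate, the data are locally $C^{1,1}$ in the state, and the value function is locally Lipschitz in the fuel, as it is under their assumptions. Then its Hessian in the state is continuous in the interior, and the HJB equation holds at every interior point with any Dini derivative in the fuel. Two examples with smooth data show that the fuel derivative need not exist and that, in dimension three, the Hessian need not be H\"older continuous.
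\end{abstract}

\maketitle

\section{Introduction}

Suppose that a randomly perturbed system earns a reward until it leaves a domain $G$, and that each action of the controller is paid for from a limited stock of fuel. The best expected reward depends on the initial state and on the initial stock. We ask when this function is continuous, and how smooth it is.

Finite fuel problems go back to \cite{BatChe67,BenSheWit80}, and they have mostly been studied with singular controls: see \cite{MotSar07} and the references therein. The exit time problem with a bounded consumption rate was considered by Rokhlin and Mironenko \cite{RokMir15}. Under three analytical assumptions they identified the value function as the unique continuous viscosity solution of the HJB equation. For exit time problems without a fuel constraint, sufficient conditions for continuity can be found in \cite{LioMen82,BarRou98,DonKry07,BaySonYan10,BaySon18}.

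Less is known about smoothness. Classical solutions of a one-dimensional finite horizon exit problem were obtained in \cite{Zaw25}, whose author remarks that he knows of no such results for finite fuel. Regularity has also been studied for swing options \cite{BasCesVar14,BenDok17}, where the control does not affect the underlying process. In general the fuel plays the role of time, but its clock stops when the controller is idle. So the Evans-Krylov theorem \cite{Eva82,Kry87} does not apply even to a nondegenerate diffusion, while the theory of degenerate Bellman equations \cite{Kry80} gives bounds for second derivatives and not their continuity.

Let us state the problem precisely. Let $W$ be a standard $m$-dimensional Wiener process with the augmented natural filtration $\mathbb F$. Let $A=[\underline a,\overline a]\ni 0$, where $\widehat a:=\max_{a\in A}|a|>0$, and denote by $\mathcal U$ the set of $\mathbb F$-progressively measurable processes with values in $A$. For $\alpha\in\mathcal U$ the state $X=X^{x,\alpha}\in\R^d$ and the fuel $Y$ satisfy
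$$ dX_t=b(X_t,\alpha_t)\,dt+\sigma(X_t,\alpha_t)\,dW_t,\quad dY_t=-|\alpha_t|\,dt,\quad (X_0,Y_0)=(x,y).$$
As in \cite{RokMir15}, we assume throughout that $b$, $\sigma$ are continuous on $\R^d\times A$ and Lipschitz in $x$ uniformly in $a$, that $f:\R^d\times A\to\R$ is bounded and continuous, that $\beta>0$, and that $G\subset\R^d$ is open. Put $\theta^{x,\alpha}=\inf\{t\ge0:X_t^{x,\alpha}\notin G\}$ and
$$ J(x,\alpha)=\E\int_0^{\theta^{x,\alpha}}e^{-\beta t}f(X_t^{x,\alpha},\alpha_t)\,dt,\qquad
\mathcal A(y)=\Bigl\{\alpha\in\mathcal U:\int_0^\infty|\alpha_t|\,dt\le y\Bigr\}.$$
The value functions with finite fuel, without fuel and with infinite fuel are
$$ v(x,y)=\sup_{\alpha\in\mathcal A(y)}J(x,\alpha),\qquad \psi(x)=J(x,0),\qquad \overline v(x)=\sup_{\alpha\in\mathcal U}J(x,\alpha).$$
With the notation
$$ \mathcal L^au=b(x,a)\cdot u_x+\tfrac12\Tr(\sigma\sigma^T(x,a)u_{xx}),\qquad \ell^au=\mathcal L^au-\beta u+f(x,a),$$
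the assumptions of \cite[Theorem 1]{RokMir15} read as follows.
\begin{itemize}
\item[(RM1)] The problem $\ell^0u=0$ in $G$, $u=0$ on $\partial G$ has a solution in $C_b(\overline G)\cap C^2(G)$. This solution is then equal to $\psi$.
\item[(RM2)] The equation $\max_a\ell^au=0$ with the zero Dirichlet condition in the viscosity sense has the strong uniqueness property.
\item[(RM3)] $|\ell^a\psi-\ell^0\psi|\le K|a|$ on $G\times A$.
\end{itemize}

The paper has four more sections. In Section \ref{sec:2} we show that the conclusion of \cite[Theorem 1]{RokMir15} holds if and only if $\psi$ and $\overline v$ tend to zero at $\partial G$ (Theorem \ref{th:1}). In particular, (RM3) and the smoothness of $\psi$ are not needed. In Section \ref{sec:3} we strengthen the conclusion. If, in addition, the diffusion is nondegenerate, the data are locally $C^{1,1}$ in $x$ and $v$ is locally Lipschitz in $y$, then $v_{xx}$ is continuous in $G\times(0,\infty)$ and the HJB equation holds there pointwise (Theorem \ref{th:2}). The control may enter the diffusion matrix. We verify the Lipschitz property under (RM1)--(RM3), and also for a class of problems in which (RM3) may fail.

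Sections \ref{sec:4} and \ref{sec:5} contain examples with smooth data that satisfy all these assumptions. In the first, $v_y$ fails to exist at some points. In the second, $d=3$ and the modulus of continuity of $v_{xx}$ is not $o(1/\log\log(1/r))$.

\section{Characterization of the value function}\label{sec:2}

Put $\Pi=G\times(0,\infty)$. Since $\psi=0$ on $\partial G$, the Dirichlet problem of \cite{RokMir15} can be written as
\begin{align}
\max_{a\in A}\{\ell^au-|a|u_y\}&=0\quad\text{in }\Pi,\label{eq:hjb}\\
u(x,y)&=\psi(x)\quad\text{on }\partial\Pi.\label{eq:bc}
\end{align}
The condition \eqref{eq:bc} is understood pointwise, and \eqref{eq:hjb} in the viscosity sense \cite{CraIshLio92}. Subsolutions correspond to the inequality $\ge$. By approximation, test functions of class $C^2$ in $x$ and $C^1$ in $y$ are allowed. We use three known facts.

(F1) \emph{Pseudo-Markov property} \cite{ClaTalTan16}. For a bounded stopping time $\tau\le\theta^{x,\alpha}$,
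$$ J(x,\alpha)=\E\Bigl(\int_0^\tau e^{-\beta t}f(X_t,\alpha_t)\,dt+e^{-\beta\tau}J(X_\tau,\alpha^{\tau,\omega})\Bigr).$$
Here $\alpha^{\tau,\omega}\in\mathcal U$ is the continuation of $\alpha$ after $\tau$, with the past of $W$ frozen. If $\alpha\in\mathcal A(y)$, then $\alpha^{\tau,\omega}\in\mathcal A(Y_\tau(\omega))$ for almost all $\omega$.

(F2) \emph{Comparison.} Let $u$, $w$ be bounded continuous sub- and supersolutions of \eqref{eq:hjb} on the closure of a cylinder $\mathcal O\times(y_1,y_2)$, where $\mathcal O$ is open and $y_2\le\infty$. If $u\le w$ on the bottom and on the lateral boundary, then $u\le w$ in the cylinder. This reduces to \cite[Theorem 3.3]{CraIshLio92} after subtracting from $u$ a small multiple of $C+\log(1+|x|^2+y^2)+1/(y_2-y)$.

(F3) \emph{Problems in the whole space} \cite{Lio83,FleSon06}. Consider a discounted control problem without exit or constraints, with bounded continuous coefficients that are Lipschitz in the state and with a bounded uniformly continuous reward. Its value function satisfies the dynamic programming principle and is the only bounded uniformly continuous viscosity solution of its HJB equation.

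With the stock $y$ any control can be followed up to the time $y/\widehat a$. Hence
\begin{equation}\label{eq:sandwich}
\psi=v(\cdot,0)\le v(\cdot,y)\le\overline v\le v(\cdot,y)+2\beta^{-1}\|f\|_\infty e^{-\beta y/\widehat a}.
\end{equation}

\begin{assumption}\label{as:1}
For every $\xi\in\partial G$ we have $\psi(x)\to0$ and $\overline v(x)\to0$ as $x\to\xi$, $x\in G$.
\end{assumption}

Nothing is assumed here about continuity inside $G$. The assumption allows us to transfer controls between nearby initial points.

\begin{lemma}\label{lem:1}
Let Assumption \ref{as:1} hold. Let $(x_n,y_n)$, $(x_n',y_n')\in\overline\Pi$ converge to the same point, and let $\alpha^n\in\mathcal A(y_n)$. Define $\widetilde\alpha^n\in\mathcal A(y_n')$ by switching $\alpha^n$ to zero as soon as $X^{x_n,\alpha^n}$ leaves $G$ or the amount $y_n'$ has been consumed. Then
$$\liminf_{n\to\infty}\bigl(J(x_n',\widetilde\alpha^n)-J(x_n,\alpha^n)\bigr)\ge0.$$
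\end{lemma}

\begin{proof}
Write $X=X^{x_n,\alpha^n}$, $\widetilde X=X^{x'_n,\widetilde\alpha^n}$, and let $\theta$, $\widetilde\theta$ be their exit times. Fix $T$ and put $\tau=\theta\wedge\widetilde\theta\wedge T$. Then $\int_0^\tau|\alpha^n_t-\widetilde\alpha^n_t|\,dt\le|y_n-y_n'|$. All moments of $\sup_{t\le T}(|X_t|+|\widetilde X_t|)$ are bounded in $n$, and $b$, $\sigma$, $f$ are uniformly continuous on compact sets. The inequalities of Doob and Gronwall therefore give
$$\E\sup_{t\le\tau}|X_t-\widetilde X_t|^2\le C|x_n-x_n'|^2+C\,\E\int_0^\tau\bigl|(b,\sigma)(X_t,\alpha^n_t)-(b,\sigma)(X_t,\widetilde\alpha^n_t)\bigr|^2dt\to0,$$
and the expected rewards collected up to $\tau$ differ by $o(1)$.

Consider the continuation payoffs in (F1) on $\{\tau<T\}$. For $X$ this payoff is at most $\overline v(X_\tau)$. For $\widetilde X$ it equals $\psi(\widetilde X_\tau)$, since either $\widetilde X_\tau\in\partial G$ or $\widetilde\alpha^n=0$ after $\tau$. One of the points $X_\tau$, $\widetilde X_\tau$ lies on $\partial G$. So, when both have norm at most $R$, the loss does not exceed $2\omega_R(|X_\tau-\widetilde X_\tau|)$, where
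$$\omega_R(r)=\sup\{|\psi(x)|+|\overline v(x)|:x\in\overline G,\ |x|\le R,\ \operatorname{dist}(x,\partial G)\le r\}.$$
By Assumption \ref{as:1} and compactness, $\omega_R(0+)=0$. The payoffs are bounded, so letting $n\to\infty$ and then $R\to\infty$ shows that the expected loss on $\{\tau<T\}$ is at most $o(1)$. On $\{\tau=T\}$ the discounted loss is at most $2\beta^{-1}\|f\|_\infty e^{-\beta T}$. It remains to let $T\to\infty$.
\end{proof}

\begin{theorem}\label{th:1}
The following conditions are equivalent:
\begin{itemize}
\item[(a)] Assumption \ref{as:1} holds;
\item[(b)] $v$ is continuous on $\overline\Pi$;
\item[(c)] the problem \eqref{eq:hjb}, \eqref{eq:bc} has a viscosity solution in $C_b(\overline\Pi)$.
\end{itemize}
Under these conditions $v$ is the unique viscosity solution of \eqref{eq:hjb}, \eqref{eq:bc} in $C_b(\overline\Pi)$.
\end{theorem}

For the necessity of Assumption \ref{as:1} we need a verification result which does not presuppose the continuity of $v$.

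\begin{lemma}\label{lem:2}
If $u\in C_b(\overline\Pi)$ is a viscosity solution of \eqref{eq:hjb}, \eqref{eq:bc}, then $v\le u$.
\end{lemma}

\begin{proof}
Fix $(x,y)\in\Pi$, $\alpha\in\mathcal A(y)$ and $T>0$. Let $\Pi_n\uparrow\Pi$ be open sets containing $(x,y)$, with compact closures in $\Pi$. Take $\chi\in C_c^\infty(\Pi)$ equal to $1$ on $\overline\Pi_n$, and $\widehat u\in C_c(\R^{d+1})$ equal to $u$ near the support of $\chi$. Put $\widehat f=\chi^2f+(1-\chi^2)\beta\widehat u$. Multiplying \eqref{eq:hjb} by $\chi^2$, we see that $\widehat u$ is a viscosity solution of
$$\max_{a\in A}\{\chi^2(\mathcal L^a\widehat u-|a|\widehat u_y)-\beta\widehat u+\widehat f\}=0\quad\text{in }\R^{d+1}.$$
By (F3), $\widehat u$ is the value function of a problem whose dynamics and reward agree with the original ones on $\overline\Pi_n$. Let $\tau_n$ be the minimum of $T$ and the exit time of $(X,Y)$ from $\Pi_n$. By dynamic programming,
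$$u(x,y)\ge\E\Bigl(\int_0^{\tau_n}e^{-\beta t}f(X_t,\alpha_t)\,dt+e^{-\beta\tau_n}u(X_{\tau_n},Y_{\tau_n})\Bigr).$$
In the limit, $\tau_n$ is replaced by the minimum $\tau$ of $T$ and the exit time from $\Pi$. On $\{\tau<T\}$ we have $u(X_\tau,Y_\tau)=\psi(X_\tau)=J(X_\tau,\alpha^{\tau,\omega})$. Thus (F1) gives $u(x,y)\ge J(x,\alpha)-Ce^{-\beta T}$ with $C$ independent of $T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1}]
By \eqref{eq:sandwich}, (b) implies (a). If $u$ is as in (c), then $\psi=u(\cdot,0)$ tends to zero at $\partial G$. By Lemma \ref{lem:2} and \eqref{eq:sandwich}, $\psi\le\overline v\le u(\cdot,y)+Ce^{-\beta y/\widehat a}$ for all $y$. Hence (c) also implies (a).

Assume (a). Apply Lemma \ref{lem:1} to $1/n$-optimal controls $\alpha^n$, and then interchange the two sequences of points. This gives (b).

Next, let $\alpha$ be $\eps$-optimal for $(x,y)\in\overline\Pi$. Switch it to zero at $\theta^{x,\alpha}$, or earlier if the amount $(y-\delta)^+$ has been consumed. By Lemma \ref{lem:1} and (b), for small $\delta$ the resulting control is admissible and $2\eps$-optimal for all points of $\overline\Pi$ within the distance $\delta$ of $(x,y)$. So $\overline\Pi$ splits into countably many Borel sets, on each of which one control is admissible and $2\eps$-optimal. Pasting these controls at a stopping time gives the inequality $\ge$ in
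$$v(x,y)=\sup_{\alpha\in\mathcal U}\E\Bigl(\int_0^\tau e^{-\beta t}f(X_t,\alpha_t)\,dt+e^{-\beta\tau}v(X_\tau,Y_\tau)\Bigr),$$
where $\tau=\tau^\alpha$ is any bounded stopping time not exceeding the exit time from $\Pi$. The inequality $\le$ follows from (F1). The fuel constraint does not appear in this identity, and $v$ is continuous. The usual application of It\^o's formula to test functions \cite[Chap.~V]{FleSon06} now shows that $v$ is a viscosity solution of \eqref{eq:hjb}. The condition \eqref{eq:bc} holds by the definition of $v$. This proves (c), and uniqueness follows from (F2).
\end{proof}

\begin{remark}\label{rem:1}
Conditions (RM1), (RM2) imply Assumption \ref{as:1}: see part (iii) of the proof of \cite[Lemma 2]{RokMir15}. Assumption \ref{as:1} also holds, for every $f$, if $\sigma=I$, $b$ is bounded and all points of $\partial G$ are regular for the Laplacian. Indeed, by Girsanov's theorem and the Cauchy-Schwarz inequality, $\mathsf P(\theta^{x,\alpha}>t)^2$ is at most $e^{t\|b\|^2_\infty}$ times the probability that $x+W$ stays in $G$ up to the time $t$. For $t>0$ the latter tends to zero as $x\to\xi\in\partial G$. This covers, for instance, $f=\sqrt{|a|}$, for which (RM3) fails.
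\end{remark}

\begin{remark}
Neither half of Assumption \ref{as:1} implies the other. Take $G=(0,\infty)$, $A=[0,1]$. If $dX=-\alpha\,dt$ and $f=-1$, then $\overline v(0+)=0$, while $\psi=-1/\beta$ in $G$. If $dX=(\alpha-1)\,dt$ and $f=1$, then $\psi(0+)=0$, while $\overline v=1/\beta$ in $G$.
\end{remark}

\begin{remark}
The use of $\psi$ and $\overline v$ as barriers at the lateral boundary is due to \cite{RokMir15}. There (RM3) provides one more barrier, at $y=0$, which Lemma \ref{lem:1} makes unnecessary. Running two trajectories until the first of them exits, and localizing by a cutoff, are classical devices: cf.\ \cite{LioMen82,Lio83}.
\end{remark}

\section{Smoothness of the value function}\label{sec:3}

\begin{assumption}\label{as:2}
The matrix $\sigma\sigma^T$ is positive definite on $G\times A$. The functions $\sigma\sigma^T$, $b$, $f$ are of class $C^{1,1}$ in $x$ on compact subsets of $G$, uniformly in $a$.
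\end{assumption}

\begin{assumption}\label{as:3}
The function $v$ is Lipschitz in $y$, locally uniformly in $\Pi$.
\end{assumption}

Clearly, $v$ is nondecreasing in $y$. Here are two conditions on the data which ensure Assumption \ref{as:3}.

\begin{lemma}\label{lem:3}
Let Assumption \ref{as:1} hold.

{\rm(i)} Under {\rm(RM1)} and {\rm(RM3)} we have $0\le v_y\le K$.

{\rm(ii)} Let $\sigma\sigma^T(x,a)=s(x,a)\,\sigma\sigma^T(x,0)\ge cI$ on $G\times A$, where $c>0$, and let the scalar function $s$ and the function $b(x,a)-s(x,a)b(x,0)$ be bounded. Then $0\le v_y\le C/y$.
\end{lemma}

\begin{proof}
(i) The function $\psi+Ky$ is a classical supersolution (cf.\ \cite[Lemma 2]{RokMir15}), so $v(\cdot,h)\le\psi+Kh$ by (F2). Now compare the solution $v(x,y+h)$ with the supersolution $v(x,y)+Kh$.

(ii) For small $h>0$ the function $u(x,y)=v(x,(1+h)y)$ solves $\max_a\{(1+h)\ell^au-|a|u_y\}=0$. The following computations are pointwise, so they apply to test functions touching from above. There is $a$ such that
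$$\ell^au-|a|u_y\ge-Ch(1+|u_x|).$$
Indeed, if $\ell^0u\ge0$, take $a=0$. Otherwise take a maximizer, and note that $\ell^au\le\ell^au-s\,\ell^0u\le C(1+|u_x|)$. The map $t\mapsto t+ht^2$ has a positive derivative on the range of $u$, and $\widetilde u=u+hu^2$ satisfies
$$\ell^a\widetilde u-|a|\widetilde u_y=(1+2hu)(\ell^au-|a|u_y)+h|\sigma^Tu_x|^2+O(h)\ge-C'h.$$
So, for large $C''$, the function $\widetilde u-C''h$ is a subsolution of \eqref{eq:hjb} which does not exceed $v$ on $\partial\Pi$. By (F2), $v(x,(1+h)y)\le v(x,y)+C''h$.
\end{proof}

\begin{theorem}\label{th:2}
Under Assumptions \ref{as:1}--\ref{as:3} the derivatives $v_x$, $v_{xx}$ exist and are continuous in $\Pi$. The derivative $v_y$ exists and is continuous in the open set $D=\{\ell^0v<0\}$. At every point of $\Pi$ we have
\begin{equation}\label{eq:pointwise}
\max_{a\in A}\{\ell^av-|a|q\}=0
\end{equation}
for every limit point $q$ of $(v(x,y+h)-v(x,y))/h$ as $h\to0$.
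\end{theorem}

Thus $v$ is a classical solution in the action region $D$. Outside $D$ the maximum in \eqref{eq:pointwise} is attained at $a=0$, where $v_y$ is not needed.

To prove the theorem we show that every blow-up of $v$ is the sum of a quadratic polynomial in $x$ and a function of $y$ (Lemma \ref{lem:7}), and that uniform convergence to such a sum forces the Hessians to converge uniformly (Lemma \ref{lem:6}). Let $B_r$ be the open ball of radius $r$ centered at $0$, and let $Q_r=B_r\times(-r^2,0]$. Up to the end of the proof of Lemma \ref{lem:7} we consider \eqref{eq:hjb} with general operators
$$\ell^au=\Tr(S^a(x)u_{xx})+b^a(x)\cdot u_x-\kappa u+f^a(x),$$
whose coefficients are continuous in $(x,a)$, with symmetric $S^a$ and constant $\kappa$.

\begin{definition}
A function $u\in C(\overline Q_5)$ is called a \emph{$\Lambda$-solution} if it is a viscosity solution of such an equation inside $Q_5$, where $S^a\ge\Lambda^{-1}I$, $0\le\kappa\le\Lambda$, the $C^{1,1}(B_5)$ norms of $S^a$, $b^a$, $f^a$ are at most $\Lambda$, and if $0\le u_y\le\Lambda$ in the weak sense.
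\end{definition}

We need three more known facts. By $W^{2,1}_\infty$ we denote the class of functions with locally bounded weak derivatives $u_x$, $u_{xx}$, $u_y$.

(F4) \emph{Evans-Krylov theorem} \cite[Chaps.~5, 6]{Kry87}, \cite{CraKocSwi00}. Consider $u_y=\sup_\iota\ell^\iota u$, where the operators $\ell^\iota$ have the above form, are uniformly elliptic, and have coefficients bounded in $C^{1,1}$, with $\kappa^\iota\ge0$. For continuous data on the parabolic boundary of $Q_r$ there is a classical solution, continuous on $\overline Q_r$. For $r'<r$ its $C^{2+\gamma,1+\gamma/2}(\overline Q_{r'})$ norm is bounded in terms of $\sup|u|$, $r$, $r'$, $d$ and the bounds on the coefficients, for some $\gamma>0$ depending only on $d$ and these bounds.

(F5) A function of class $W^{2,1}_\infty$ has a second order parabolic Taylor expansion almost everywhere (see \cite{CraKocSwi00}). Hence, if it is a viscosity solution, it satisfies the equation almost everywhere.

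(F6) \emph{Weak Harnack inequality} of Krylov and Safonov (see \cite{Kry87,ImbSil13}). Let $w\ge0$ be of class $W^{2,1}_\infty$ and satisfy $w_y\ge\Tr(\widehat Sw_{xx})$ a.e.\ in $\R^{d+1}$, where $\widehat S(x,y)$ is measurable, bounded and uniformly positive definite. For a compact $\mathcal K\subset\{y<0\}$ we have $\|w\|_{L^p(\mathcal K)}\le Cw(0,0)$, with $p,C>0$ depending only on $\mathcal K$, $d$ and the bounds on $\widehat S$.

First we replace $u$ by a function whose equation can be differentiated.

\begin{lemma}\label{lem:4}
Let $u$ be a $\Lambda$-solution and $\eta\in(0,1)$. There are $\eps\in(0,\eta]$, operators $\widetilde\ell^a$ obtained by mollifying the coefficients of $\ell^a$, and $\widetilde u\in C^\infty(\overline Q_3)$ with the following properties. Put $c^a=|a|+\eps$ and $R^a=\widetilde\ell^a\widetilde u-c^a\widetilde u_y$. Then on $\overline Q_3$
\begin{equation}\label{eq:approx}
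|\widetilde u-u|\le\eta,\qquad\widetilde u_y\le\Lambda+1,\qquad\bigl|\max_{a\in A}R^a\bigr|\le\eta.
\end{equation}
Moreover, at each point there are finitely many weights $p_a\ge0$, $\sum p_a=1$, such that for every direction $e\in\R^{d+1}$ the derivatives of $R^a$ along $e$ satisfy
\begin{equation}\label{eq:weights}
\sum p_aR^a\ge0,\qquad\sum p_aR^a_e=0,\qquad\sum p_aR^a_{ee}\le0.
\end{equation}
\end{lemma}

\begin{proof}
Let $u^\eps$ be the classical solution of $u^\eps_y=\max_a(\ell^au^\eps/c^a)$ in $Q_5$, equal to $u$ on the parabolic boundary. For large $N$ the positive function $\phi=e^{11N}-e^{N(x^1+5)}$ satisfies $\Tr(S^a\phi_{xx})+b^a\cdot\phi_x\le-1$ in $B_5$. A test function touching $u$ has its $y$-derivative in $[0,\Lambda]$ at the contact point. Hence $u$ is a supersolution and $u-\eps\Lambda\phi$ is a subsolution of the equation for $u^\eps$, and
$$u-\eps\Lambda\phi\le u^\eps\le u.$$
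It follows that $u^\eps(x,y+h)\le u^\eps(x,y)+\Lambda h$, $h>0$, for $(x,y)$ on the parabolic boundary. By the maximum principle this holds everywhere, so $u^\eps_y\le\Lambda$. Fix $\eps\le\eta$ with $\eps\Lambda\phi\le\eta/2$.

Let $A_n$ be the uniform grid of $n$ points in $A$. Mollify the coefficients at the scale $1/n$ and consider the equation
\begin{equation}\label{eq:soft}
\widetilde u_y=\frac1n\log\Bigl(\frac1n\sum_{a\in A_n}\exp\bigl(n\,\widetilde\ell^a\widetilde u/c^a\bigr)\Bigr)\quad\text{in }Q_4,
\end{equation}
with $\widetilde u=u^\eps$ on the parabolic boundary. The right-hand side is the maximum, over probability vectors $\pi$, of $\sum\pi_a\widetilde\ell^a\widetilde u/c^a-n^{-1}\sum\pi_a\log(n\pi_a)$. The last sum lies in $[0,\log n]$. So (F4) applies with constants independent of $n$, and $\widetilde u$ is smooth by the Schauder theory. The function $u^\eps$ satisfies \eqref{eq:soft} up to an error that tends to zero uniformly on $Q_4$ as $n\to\infty$. By the maximum principle $\widetilde u\to u^\eps$ uniformly, and by (F4) the derivatives $\widetilde u_x$, $\widetilde u_{xx}$, $\widetilde u_y$ converge uniformly on $\overline Q_3$. This gives \eqref{eq:approx} for large $n$.

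Finally, \eqref{eq:soft} says that $\sum_{a\in A_n}(\exp t_a-1)=0$, where $t_a=nR^a/c^a$. Take $p_a$ proportional to $(\exp t_a)/c^a$. The first relation in \eqref{eq:weights} follows from $t\exp t\ge\exp t-1$, and the other two follow by differentiation.
\end{proof}

The next estimates need no positive lower bound for $c^a$.

\begin{lemma}\label{lem:5}
Let $\widetilde u$ be as in Lemma \ref{lem:4} and let $\Phi$ be smooth. Put $U=\widetilde u-\Phi$, $h^a=\widetilde\ell^a\Phi-c^a\Phi_y$, and suppose that on $Q_3$, for some $\lambda>0$ and all $a$,
$$|U|\le\lambda,\qquad h^a\le\lambda,\qquad|h^a_x|\le\lambda,\qquad|h^a_{xx}|\le\lambda.$$

{\rm(i)} We have $|U_x|\le C\lambda$ on $Q_2$ and $U_{xx}\ge-C\lambda I$ on $Q_1$, where $C=C(d,\Lambda,\widehat a)$.

{\rm(ii)} If also $|h^a_y|\le\lambda$ and $U_y\le N_0(|U_{xx}|+\lambda)$ on $Q_2$, then $U_y\le C\lambda$ on $Q_1$, where $C$ depends on $N_0$ as well.
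\end{lemma}

\begin{proof}
We keep the notation $S^a$, $b^a$ for the mollified coefficients. Then
\begin{equation}\label{eq:R}
R^a=\Tr(S^aU_{xx})+b^a\cdot U_x-\kappa U-c^aU_y+h^a.
\end{equation}
We use only \eqref{eq:weights} and \eqref{eq:R}, which are homogeneous in $(U,h^a,R^a)$, so we may take $\lambda=1$. Denote averages with the weights $p_a$ by a bar, and put
$$L\varphi=\Tr(\bar S\varphi_{xx})+\bar b\cdot\varphi_x-\bar c\,\varphi_y.$$
Then $L\varphi\le0$ at a local maximum of $\varphi$ in $Q_3$, including points with $y=0$. By \eqref{eq:weights},
\begin{equation}\label{eq:LU}
LU\ge-C,\qquad|LU_{x^i}|\le C(|U_{xx}|+|U_x|+1).
\end{equation}
For a function $\zeta$ bounded together with $\zeta_x$, $\zeta_{xx}$, $\zeta_y$, the Cauchy inequality gives
\begin{equation}\label{eq:cut}
L(\zeta^2\varphi^2)\ge2\zeta^2\varphi L\varphi+\Lambda^{-1}\zeta^2|\varphi_x|^2-C\varphi^2.
\end{equation}

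\emph{The gradient.} Let $\zeta$ be a smooth cutoff, equal to $1$ on $Q_2$ and to $0$ near the parabolic boundary of $Q_3$. Put $\Psi=\zeta^2|U_x|^2+N(U+1)^2$. Since $0\le U+1\le2$, we have $L(U+1)^2\ge2\Lambda^{-1}|U_x|^2-C$. With \eqref{eq:LU}, \eqref{eq:cut} this gives $L\Psi\ge|U_x|^2-C$ for a large fixed $N$. At a maximum point of $\Psi$ on $\overline Q_3$ either $\zeta=0$ or $|U_x|\le C$. Hence $\Psi\le C$, and on $Q_2$
\begin{equation}\label{eq:grad}
|U_x|\le C,\qquad L|U_x|^2\ge\Lambda^{-1}|U_{xx}|^2-C.
\end{equation}

\emph{The Hessian.} Now let $\zeta$ equal $1$ on $Q_1$ and $0$ near the parabolic boundary of $Q_2$. Let $\nu\ge0$ be the negative part of the least eigenvalue of $U_{xx}$, and let $\Psi=\zeta^2\nu^2+N|U_x|^2$ attain its maximum over $\overline Q_2$ at $(x_0,y_0)$. We may assume that $\zeta\nu\ne0$ there. At this point take a unit eigenvector $e$ for the eigenvalue $-\nu$, and define the bounded matrices $S'=\sum p_aS^a_e$ and $B=\frac12S'\bar S^{-1}$. Put
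$$\xi(x)=e+B(x-x_0),\qquad\varphi=-U_{xx}\xi\cdot\xi.$$
Since $4B\bar S=2S'$, at $(x_0,y_0)$ we have
$$L\varphi=-LU_{ee}-2\Tr\bigl(S'(U_e)_{xx}\bigr)+O(|U_{xx}|)\ge-C(|U_{xx}|+1),$$
where the inequality is the last relation in \eqref{eq:weights}. Near this point $0<\varphi\le|\xi|^2\nu$, with equality at the point. So $(\zeta/|\xi|^2)^2\varphi^2+N|U_x|^2$ has a local maximum there, and \eqref{eq:cut}, \eqref{eq:grad} yield
\begin{equation}\label{eq:max}
0\ge-C(|U_{xx}|^2+1)+N(\Lambda^{-1}|U_{xx}|^2-C),
\end{equation}
with $C$ independent of $N$. For a large fixed $N$ this bounds $|U_{xx}(x_0,y_0)|$, and hence $\Psi$. This proves (i).

\emph{The $y$-derivative.} With the same $\zeta$, take $\Psi=\zeta^2(U_y^+)^2+N|U_x|^2$, and suppose that $\zeta U_y^+\ne0$ at a maximum point. There $LU_y=\kappa U_y-\sum p_ah^a_y\ge-1$ and $0<U_y\le N_0(|U_{xx}|+1)$. So \eqref{eq:cut}, \eqref{eq:grad} again give \eqref{eq:max}. This bounds $|U_{xx}|$ and $U_y$ at that point, and hence $\Psi$.
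\end{proof}

\begin{lemma}\label{lem:6}
{\rm(i)} A $\Lambda$-solution $u$ satisfies $|u_x|+|u_{xx}|\le C(1+\sup|u|)$ on $Q_1$.

{\rm(ii)} Let $u_n$ be $\Lambda$-solutions of equations whose coefficients $(S^a_n,b^a_n,\kappa_n,f^a_n)$ converge in $C^{1,1}(B_5)$, uniformly in $a$, to $(S^a,0,0,f^a)$, where $S^a$, $f^a$ do not depend on $x$. Suppose that $u_n\to P(x)+g(y)$ uniformly on $Q_5$, where $P$ is a polynomial of degree at most two. Then $(u_n)_{xx}\to P_{xx}$ in $L^\infty(Q_1)$.
\end{lemma}

\begin{proof}
We shall use the following observation on symmetric matrices:
\begin{equation}\label{eq:matrix}
M\ge-tI,\quad\Tr(SM)\le t,\quad\Lambda^{-1}I\le S\le\Lambda I\quad\Longrightarrow\quad|M|\le Ct.
\end{equation}

(i) Lemma \ref{lem:5} with $\Phi=0$ bounds $\widetilde u_x$, and it bounds $\widetilde u_{xx}$ from below. By \eqref{eq:approx}, $\widetilde\ell^0\widetilde u\le\eta+\eps(\Lambda+1)$. Apply \eqref{eq:matrix} and let $\eta\to0$.

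(ii) Put $m^a=\Tr(S^aP_{xx})+f^a$. By the stability of viscosity solutions and (F5),
\begin{equation}\label{eq:limit}
\max_{a\in A}\{m^a-|a|g'\}=0\quad\text{a.e.}
\end{equation}
In particular, $m^0\le0$. One-sided mollification gives smooth functions $g_n\to g$ on $[-9,0]$ with $0\le g_n'\le\Lambda$ and $m^a\le|a|g_n'$. Apply Lemma \ref{lem:4} to $u_n$ with any $\eta<1/n$, and take $\Phi=P+g_n$. Below, $o(1)$ refers to $n\to\infty$ and is uniform in $\eta$, $a$ and the point. We have $h^a=m^a-|a|g_n'+o(1)\le o(1)$, while $U$, $h^a_x$, $h^a_{xx}$ are $o(1)$. By Lemma \ref{lem:5}(i), $U_{xx}\ge-o(1)I$ on $Q_1$, and \eqref{eq:R} becomes
\begin{equation}\label{eq:R2}
R^a=\Tr(S_n^aU_{xx})-c^aU_y-(|a|g_n'-m^a)+o(1)\quad\text{on }Q_2,
\end{equation}
with $S^a_n$ mollified. Also $U_y\le\Lambda+1$. It is enough to find $a$ with $\Tr(S^a_nU_{xx})\le o(1)$ on $Q_1$. Then \eqref{eq:matrix} gives $U_{xx}=o(1)$, and we let $\eta\to0$ for each fixed $n$.

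If $m^0=0$, take $a=0$ and use $R^0\le\eta$, $c^0\le\eta$.

Let $m^0<0$. At any zero of $q\mapsto\max_a\{m^a-|a|q\}$ the maximizers are nonzero, so there is at most one zero. By \eqref{eq:limit}, $g'=g_n'=q$ is constant, and hence $h^a_y=-\kappa_nq=o(1)$. Put $\gamma^a=|a|q-m^a\ge0$. Since $\gamma^0>0$, the continuous function $|a|+\gamma^a$ has a positive minimum $c_0$ on $A$. At a point of $Q_2$ with $U_y>0$ choose $a$ such that $R^a\ge-\eta$. Then by \eqref{eq:R2}
$$\frac{c_0}{\Lambda+1}\,U_y\le|a|U_y+\gamma^a\le C|U_{xx}|+o(1).$$
So Lemma \ref{lem:5}(ii) applies with $N_0$ independent of $n$ and $\eta$, and $U_y\le o(1)$ on $Q_1$. Finally, take $a$ with $\gamma^a=0$. Then $R^a\le\eta$ and \eqref{eq:R2} give $\Tr(S^a_nU_{xx})\le o(1)$ on $Q_1$.
\end{proof}

The main step is a Liouville theorem. Its proof rests on the fact that a suitable average of $-\ell^0u$ is a subsolution of a uniformly parabolic equation wherever this average is not small.

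\begin{lemma}\label{lem:7}
Let $\ell^au=\Tr(S^au_{xx})+f^a$, where $S^a>0$ and $f^a$ do not depend on $x$. Let $u$ be a continuous viscosity solution of \eqref{eq:hjb} in $\R^{d+1}$ with $0\le u_y\le\Lambda$ and bounded $u_{xx}$. Then $u=P(x)+g(y)$, where $P$ is a polynomial of degree at most two.
\end{lemma}

\begin{proof}
After a linear change of $x$ we have $S^0=I$. Let $\widehat u=(1-\Delta)^{-1}u$ for each $y$. This is the convolution of $u(\cdot,y)$ with a probability density that decays exponentially. Put
$$z=-\ell^0\widehat u=u-\widehat u-f^0,\qquad\widehat R^a=\ell^a\widehat u-|a|\widehat u_y.$$
By (F5) and convolution, $\widehat R^a\le0$ a.e. The function $z=-\widehat R^0$ is nonnegative, bounded and of class $W^{2,1}_\infty$, and $|z_y|\le\Lambda$. Let $\mu=\sup z$. We claim that, as $r\to\infty$,
\begin{equation}\label{eq:claim}
z(rx,r^2y)\to\mu\quad\text{in measure on compact subsets of }\{y<0\}.
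\end{equation}

We may assume that $\mu>0$. Choose $\delta>0$ such that $\delta\Lambda\le\mu/4$ and $|\widehat R^a-\widehat R^0|\le\mu/4$ for $|a|<\delta$. Let $a=a(x,y)$ be a measurable maximizer in the equation for $u$. Subtracting $\widehat R^a$ from $\ell^au-|a|u_y=0$, we get
$$\Tr(S^az_{xx})-|a|z_y=-\widehat R^a\ge0\quad\text{a.e.}$$
If $z>\mu/2$ and $|a|<\delta$, then $-\widehat R^a\ge\mu/4\ge\delta|z_y|$. Therefore
$$z_y\le\Tr(\widehat Sz_{xx})\quad\text{a.e. on }\{z>\mu/2\},\qquad\widehat S=S^a/\max\{|a|,\delta\}.$$
Let $\Theta$ be a smooth concave nondecreasing function on $[0,\infty)$, equal to $t$ near $0$ and constant for $t\ge\mu/2$. Then $w=\Theta(\mu-z)$ satisfies $w_y\ge\Tr(\widehat Sw_{xx})$ a.e.\ in $\R^{d+1}$, and $\inf w=0$. Let $\mathcal K\subset\{y<0\}$ be compact. Apply (F6) to $w(x_1+rx,y_1+r^2y)$ on a compact neighborhood of $\mathcal K$. This gives
$$\limsup_{r\to\infty}\|w(r\,\cdot,r^2\,\cdot)\|_{L^p(\mathcal K)}\le Cw(x_1,y_1)$$
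for every $(x_1,y_1)$, and \eqref{eq:claim} follows.

The functions $u_r=r^{-2}u(rx,r^2y)$ solve the same equation and have the same bounds on $u_y$ and $u_{xx}$. Along a sequence $r\to\infty$ they converge locally uniformly to some $u_\infty$. Since $u-\widehat u$ is bounded, the rescalings of $\widehat u$ have the same limit. By \eqref{eq:claim} and continuity, $\Delta u_\infty(\cdot,y)=-f^0-\mu$ for every $y\le0$. The second derivatives of $u_\infty(\cdot,y)$ are thus bounded harmonic functions, and $u_\infty(\cdot,y)$ is a polynomial of degree at most two. Two such polynomials differ by a bounded function, that is, by a constant. So $u_\infty=P(x)+g(y)$ for $y\le0$.

By Lemma \ref{lem:6}(ii), $\|u_{xx}-P_{xx}\|_{L^\infty(Q_r)}\to0$ along our sequence. Hence $u_{xx}$ is constant on $\{y\le0\}$. By translation in $y$, it is constant on $\R^{d+1}$. Since the slices $u(\cdot,y)$ differ by bounded functions, the lemma follows.
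\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
By Theorem \ref{th:1}, $v$ is a viscosity solution of \eqref{eq:hjb}. Lemma \ref{lem:6}(i), after translation and scaling, shows that the slices $v(\cdot,y)$ are locally uniformly $C^{1,1}$. Fix $(x_0,y_0)\in\Pi$, put $v_0=v(x_0,y_0)$, $v_1=v_x(x_0,y_0)$, and let
$$u_r(x,y)=r^{-2}\bigl(v(x_0+rx,y_0+r^2y)-v_0-r\,v_1\cdot x\bigr).$$
This function solves the equation with the coefficients
\begin{gather*}
S^a_r=\tfrac12\sigma\sigma^T(x_0+rx,a),\qquad b^a_r=r\,b(x_0+rx,a),\qquad\kappa_r=r^2\beta,\\
f^a_r=f(x_0+rx,a)+b(x_0+rx,a)\cdot v_1-\beta(v_0+r\,v_1\cdot x).
\end{gather*}
As $r\to0$, they converge on every ball in the way required in Lemma \ref{lem:6}(ii). Along a sequence, $u_r$ converges locally uniformly to a function that satisfies the hypotheses of Lemma \ref{lem:7}, and so has the form $P(x)+g(y)$. Apply Lemma \ref{lem:6}(ii) to $u_r(x,y+1/2)$. It shows that the essential oscillation of $v_{xx}$ on $\{|x-x_0|<r,\ |y-y_0|<r^2/2\}$ tends to zero. As $(x_0,y_0)$ is arbitrary, the weak derivative $v_{xx}$ has a continuous version. By mollification and interpolation, $v_x$ and $v_{xx}$ exist classically and are continuous.

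By (F5) the equation holds a.e., so $\ell^av\le|a|v_y$ a.e. Since $\ell^av$ is continuous, integration in $y$ gives $\ell^av\le|a|q$ at every point, for every $q$ as in the theorem. Outside $D$ equality holds for $a=0$. Near a point of $D$ there is $\delta>0$ such that $\ell^av<0$ for $|a|<\delta$. As $v_y\ge0$, these values of $a$ are not maximizers, and so $v_y=\max_{|a|\ge\delta}(\ell^av/|a|)$ a.e.\ near that point. The right-hand side is continuous. Hence $v_y$ exists and is continuous in $D$, and \eqref{eq:pointwise} holds there too.
\end{proof}

\begin{remark}
By Remark \ref{rem:1} and Lemma \ref{lem:3}(i), Theorem \ref{th:2} applies whenever (RM1)--(RM3) and Assumption \ref{as:2} hold. This includes the correction problem of \cite[Section 3]{RokMir15}, but not the degenerate tracking problem of \cite[Section 4]{RokMir15}. By Lemma \ref{lem:3}(ii), the theorem also applies to $dX=b(X,\alpha)\,dt+dW$ on any open set that is regular for the Laplacian, if $b$, $f$ are bounded and satisfy Assumption \ref{as:2}. Only continuity in $a$ is needed here.
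\end{remark}

\begin{remark}\label{rem:5}
Lemma \ref{lem:5} is a version of Bernstein's method: cf.\ \cite{Kry87} and \cite[Chap.~9]{CafCab95}. Letting the direction of differentiation vary with $x$ is an idea from Krylov's estimates for degenerate Bellman equations. For the model equation $\max\{\Delta u,\Delta u-u_y\}=0$ the function $w=-u_y$ formally solves the elliptic-parabolic filtration equation $(w^+)_y=\Delta w$. DiBenedetto and Gariepy \cite{DiBGar87} used the weak Harnack inequality to prove that $w^+$ is continuous for its bounded solutions. This corresponds to the continuity of $\Delta u$ in the model, and it is the closest result to Theorem \ref{th:2} that we know. It is also known that $w$ may jump when the parabolic phase disappears: see \cite{AltLuc83} and \cite[Example 1.2]{KimPoz13}. The examples below produce such a disappearance in control problems with smooth data.
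\end{remark}

\section{Optimal control of the drift: a kink in the fuel variable}\label{sec:4}

Let $G=(0,\pi)$, $A=[0,1]$, $\beta=2$, and
$$dX_t=(1-\alpha_t)b_0(X_t)\,dt+\sqrt2\,dW_t,\qquad f(x,a)=aF(x),$$
where $F=3\sin x+\frac34\sin2x$ and $b_0\in C_c^\infty(G)$. Here $\psi=0$, so (RM1) and (RM3) hold. Condition (RM2) holds because the diffusion is nondegenerate (see \cite[Section 2]{RokMir15}). Thus Theorem \ref{th:2} applies, and the HJB equation is
$$\max\{v_{xx}+b_0v_x-2v,\ v_{xx}-2v+F-v_y\}=0.$$

\begin{theorem}\label{th:3}
There is $b_0\in C_c^\infty(G)$ such that in this problem $v_y(x,1)$ does not exist for $x$ in a set of positive measure.
\end{theorem}

\begin{proof}
The function
$$V=(1-e^{-3y})(\sin x+s(y)\sin2x),\qquad s(y)=(1+e^{-3y})/8\le1/4,$$
vanishes on $\partial\Pi$ and satisfies $V_y=V_{xx}-2V+F$. Furthermore,
$$Z:=2V-\mathcal L^0V=(1-e^{-3y})\bigl(3\sin x\,(1+4s\cos x)-b_0(\cos x+2s\cos2x)\bigr).$$
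For $0<x<\pi/4$ and $s>0$ put
$$\varrho(x,s)=\frac{3\sin x\,(1+4s\cos x)}{\cos x+2s\cos2x}>0,\qquad\text{so that}\quad\varrho_s=\frac{6\sin x}{(\cos x+2s\cos2x)^2}>0.$$
Take $b_0=\chi\,\varrho(\cdot,s(1))$, where $\chi\in C_c^\infty(0,\pi/4)$, $0\le\chi\le1$, and $\chi=1$ on an open interval $\mathcal I$. Since $s'<0$, we have $Z\ge0$ for $y\le1$, while $Z(\cdot,1)=0$ and $Z_y(\cdot,1)<0$ on $\mathcal I$. So $V$ solves the HJB equation for $y<1$, and $v=V$ for $y\le1$ by (F2).

For $h>0$ the quotients $q_h=(v(\cdot,1+h)-v(\cdot,1))/h$ are uniformly bounded. They satisfy $(2-\mathcal L^0)q_h\ge0$ on $\mathcal I$, because $\ell^0v\le0$ and $Z(\cdot,1)=0$ there. If $v_y(x,1)$ existed for a.e.\ $x\in\mathcal I$, then $q_h\to V_y(\cdot,1)$ a.e.\ and in the sense of distributions. This would give $Z_y(\cdot,1)\ge0$ on $\mathcal I$, a contradiction.
\end{proof}

\section{Optimal control of the noise: a Hessian that is not H\"older continuous}\label{sec:5}

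Let $G=\R^3$, $A=[0,1]$, $\beta=1$, and
$$dX_t=\sqrt{2\bigl(\alpha_t+(1-\alpha_t)k(X_t)\bigr)}\,dW_t,\qquad f(x,a)=aF(x).$$
Here $W$ is three-dimensional, and $k$, $F$ are smooth radial functions, constant for large $|x|$, with $0<k\le1\le F$. Again $\psi=0$, and (RM1)--(RM3) hold with $K=\max F$. Hence Theorem \ref{th:2} applies. The function $v$ is radial in $x$, satisfies $0\le v\le K$ and $0\le v_y\le K$, and solves
\begin{equation}\label{eq:ex}
\max\{k\Delta v-v,\ \Delta v-v+F-v_y\}=0.
\end{equation}

\begin{theorem}\label{th:4}
One can choose such $k$, $F$, a constant $c>0$ and points $(x_n,y_n)\to(0,y_*)\in\Pi$, $x_n\ne0$, so that
$$|\Delta v(x_n,y_n)-\Delta v(0,y_n)|\ge\frac{c}{\log\log(1/|x_n|)}.$$
In particular, $v_{xx}$ is not locally H\"older continuous in $\Pi$ with any exponent.
\end{theorem}

\begin{proof}
We arrange that a ball in the action region shrinks to a point as $y$ increases.

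\emph{Step 1: the choice of $F$.} Let $H(x)=\sinh|x|/|x|$, so that $\Delta H=H$ and $H(0)=1$. Take $F=H$ for $|x|\le1$, $F<H$ for $1<|x|<2$ and for $|x|>3$, and $F>H$ for $2<|x|<3$. The payoff of the control $\alpha=I_{[0,y]}$ is
$$V(\cdot,y)=\int_0^ye^{-t}e^{t\Delta}F\,dt.$$
It satisfies $V_y=\Delta V-V+F$ and $1-e^{-y}\le V\le v$. Put $Z=V-\Delta V$. For $|x|\le1$,
$$Z=H-V_y=e^{-y}e^{y\Delta}(H-F).$$
By the form of the heat kernel, $Z>0$ on $B_{1/10}\times(0,y']$ for some $y'>0$. Also $Z(0,y)\to1$ as $y\to\infty$. Take $F$ so large in $\{2<|x|<3\}$ that $Z(0,1)<0$. Up to a positive factor, $Z(0,y)$ is the Laplace transform, at the point $1/(4y)$, of a function with two sign changes. By Laguerre's extension of Descartes' rule \cite[Part V, Chap.~1]{PolSze76}, it has at most two zeros, counted with multiplicity. So its first zero $y_0>0$ is simple, and $V_{yy}(0,y_0)=-Z_y(0,y_0)>0$. Fix $c_0>0$, $r_0\in(0,1)$ and $s_0\in(0,y_0/4)$ such that
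$$V_{yy}\ge2c_0\quad\text{on }\overline B_{r_0}\times\mathcal I,\qquad\mathcal I=[y_0-s_0,y_0+s_0].$$

\emph{Step 2: the choice of $k$.} Fix $k_0\in(0,1)$ with $k_0\|\Delta F\|_\infty\le1$ and $2Kk_0<1-e^{-y_0/2}$. By interior estimates there is $C_0=C_0(K,r_0,y_0)$ such that every solution of
\begin{equation}\label{eq:heat}
U_y=\Delta U-U,\quad|U|\le K\quad\text{in }\{|x|>r_0/2,\ y>y_0/2\}
\end{equation}
satisfies $|U_{yyy}|\le C_0$ for $|x|=r_0$, $y\ge3y_0/4$. Decrease $s_0$ so that $2C_0s_0\le c_0$, and put $c_1=c_0\exp(-2r_0/\sqrt{k_0})$. Choose $\underline y\in(y_0-s_0,y_0)$ with $Z(0,\underline y)<c_1s_0$, and then $\eps<r_0/4$ with $Z>0$ on $\overline B_{2\eps}\times(0,\underline y]$. Finally, take $k$ with values in $[k_0,1]$, equal to $1$ on $B_\eps$ and to $k_0$ outside $B_{2\eps}$.

For $y\le\underline y$ we have $k\Delta V\le V$. In $B_{2\eps}$ this follows from $Z>0$, and outside it from $|\Delta V|\le\|\Delta F\|_\infty(1-e^{-y})$. By (F2), $v=V$ for $y\le\underline y$.

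\emph{Step 3: convexity in $y$.} By \eqref{eq:ex}, $\Delta v\le2K$. So $k\Delta v-v<0$ for $|x|>2\eps$, $y>y_0/2$, and $U=v-V$ satisfies \eqref{eq:heat}. Since $U=0$ for $y\le\underline y$, we get $v_{yy}\ge c_0$ on $\partial B_{r_0}\times\mathcal I$. For small $h>0$ put
$$v_h(x,y)=\tfrac12\bigl(v(x,y+h)+v(x,y-h)\bigr),\qquad\phi(x)=\exp\bigl((x^1-r_0)/\sqrt{k_0}\bigr).$$
For $v_h$ both entries in \eqref{eq:ex} are nonpositive a.e. Its mollifications are classical supersolutions up to a vanishing error, so $v_h$ is a viscosity supersolution. Since $\mathcal L^a\phi\ge\phi$, the function $v+c_0h^2\phi/2$ is a subsolution. It does not exceed $v_h$ on the lateral boundary of $B_{r_0}\times(y_0-s_0+h,y_0+s_0-h)$, nor on the bottom, near which $v=V$. By (F2), $v_h-v\ge c_1h^2/2$ in this cylinder. Thus
\begin{equation}\label{eq:convex}
v(x,y)-c_1y^2/2\quad\text{is convex in }y\in\mathcal I\text{ for }x\in B_{r_0}.
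\end{equation}

\emph{Step 4: the action region in $B_\eps$.} Let $w$ be the left derivative of $v$ in $y$. By \eqref{eq:pointwise} and \eqref{eq:ex}, the continuous function $z=v-\Delta v$ satisfies
$$z=(H-w)^+\quad\text{for }|x|\le\eps,\ |y-y_0|<s_0.$$
So $z$ is nonincreasing in $y$ there. Since $0<z(0,\underline y)<c_1s_0$, it follows from \eqref{eq:convex} that $z(0,\cdot)$ has a first zero $y_*$ in $(\underline y,y_0+s_0)$. For $\underline y\le y<y''\le y_*$ the radial function $N=(v(\cdot,y'')-v(\cdot,y))/H$ satisfies
\begin{equation}\label{eq:div}
\operatorname{div}(H^2N_x)=H\bigl(z(\cdot,y)-z(\cdot,y'')\bigr)\ge0\quad\text{in }B_\eps,
\end{equation}
so it is nondecreasing in $|x|$. Hence $z/H=(1-w/H)^+$ is nonincreasing in $|x|\le\eps$ for $y\in(\underline y,y_*]$. Therefore $z(\cdot,y_*)=0$ on $B_\eps$, and for $0<s<y_*-\underline y$ the set $\{x\in B_\eps:z(x,y_*-s)>0\}$ is a ball $B_{\rho(s)}$, $0<\rho(s)\le\eps$. In the open set formed by these balls $v$ solves the linear equation $v_y=\Delta v-v+H$. So $z=H-v_y$ is smooth there, and $z_y=\Delta z-z$.

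\emph{Step 5: the radius.} Put $R(s)=3\sqrt{s\log\log(1/s)}$. We claim that $\rho(s_n)\le R(s_n)$ for some $s_n\downarrow0$. Otherwise $\rho>R$ on some interval $(0,s']$. By the law of the iterated logarithm, the stopping time
$$\tau=s'\wedge\inf\{s>0:\sqrt2\,|W_s|\ge R(s)\}$$
is a.s.\ positive. The process $M_s=e^{-s}z(\sqrt2\,W_s,y_*-s)$ is bounded and positive on $(0,\tau]$. It\^o's formula gives $\E M_\tau=\E M_{\tau\wedge s}$ for $s>0$. As $s\to0$, the right-hand side tends to $z(0,y_*)=0$, a contradiction.

\emph{Step 6: the lower bound.} By Step 5, $\rho(s)<\eps$ for some $s$, and then $w(\cdot,y_*-s)\ge H$ on $\partial B_\eps$. By \eqref{eq:convex} there is $j>0$ such that $w\ge(1+j)H$ on $\partial B_\eps$ for all $y$ close to $y_*$. On the other hand, $w(0,y)<1$ for $\underline y<y<y_*$. Take $y=y_n:=y_*-s_n$ and $y''=y_*$ in the definition of $N$, and regard $N$, $H$ as functions of $r=|x|$. For large $n$ we get $N(\eps)-N(0)\ge js_n$. In $B_\eps$ the function $z(\cdot,y_n)$ is at most $z(0,y_n)H$ and vanishes for $r\ge\rho(s_n)$. As $H$ is increasing, \eqref{eq:div} gives $r^2N'(r)\le z(0,y_n)\min\{r,\rho(s_n)\}^3/3$. Integrating,
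$$js_n\le\tfrac12z(0,y_n)\rho(s_n)^2,\qquad\text{whence}\quad z(0,y_n)\ge\frac{2j}{9\log\log(1/s_n)}.$$
Take $x_n$ with $|x_n|=R(s_n)$. Then $z(x_n,y_n)=0$ and $\log\log(1/|x_n|)\sim\log\log(1/s_n)$. Since $\Delta v=v-z$ and $v$ is locally Lipschitz, the theorem follows.
\end{proof}

\begin{remark}
Step 5 is the probabilistic form of Petrovsky's example of an irregular boundary point for the heat equation \cite{Pet35}. The proof of Theorem \ref{th:2} gives no explicit modulus of continuity, and we do not know whether $v_{xx}$ always has the modulus $C/\log\log(1/r)$ under its assumptions.
\end{remark}

\end{document}
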